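# A Short Proof of the Oracle Properties of Sparse High-Dimensional Multiperiod Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the oracle theorem of Pun and Wong (2019) for linear programming optimal (LPO) mean-variance portfolios with $p$ assets and $n$ observations. The setting is theirs: independent observations with sub-Gaussian or suitable polynomial tails, bounded volatilities, a market Sharpe ratio bounded away from zero, an approximate sparsity condition, a suitable tuning parameter, and $\log p/n\to0$. The proof rests on one inequality. If the two inputs of the optimal strategy have relative errors of at most $\alpha\le1/3$, then its terminal excess gain has a relative $L^2$ error of at most $6\alpha$, whatever the numbers of assets and periods. All six limits in the theorem follow together. The argument also weakens the sparsity condition when the Sharpe ratio diverges.

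*Keywords:* Investment analysis; Dynamic mean-variance portfolio; $\ell_1$ minimization; Oracle property; Orthogonal projection

## 1. Introduction

Mean-variance (MV) theory tells an investor how to trade when the first two moments of the asset returns are known. Li and Ng (2000) solve the multiperiod problem in closed form. In practice the moments are estimated, often from fewer observations ($n$) than there are assets ($p$), and a feedback strategy reuses the same errors at every trading date. It is therefore important to know how much of the estimation error reaches the terminal wealth.

High-dimensional statistics suggests estimating only the quantities that the strategy needs. Building on the Dantzig selector of Candès and Tao (2007), Cai and Liu (2011) estimate the product of a precision matrix and a mean difference by linear programming. Chen et al. (2016) use such an estimator for sparse static portfolios with dependent data, and Chiu et al. (2017) use it for continuous-time MV portfolios. Deng et al. (2026) study a different, quadratically regularized multiperiod policy when $p$ is proportional to $n$.

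Pun and Wong (2019) apply the linear program to the Li–Ng strategy and obtain the linear programming optimal (LPO) portfolio. Their main result, Theorem 4.1, consists of six limits. Under tail, volatility, Sharpe ratio and sparsity conditions, the terminal wealth, its mean and its variance approach their oracle values, in both the static and the dynamic model. Their proof, the only one known to us, imports a concentration lemma from Cai and Liu (2011), computes the means and variances of the estimated portfolios, and estimates each of the six differences separately.

This paper replaces those computations with one observation: *compounding the one-period gains does not increase their relative error, provided that this error is at most one.* The reason is that each optimal one-period gain is an orthogonal projection. The projection view of MV efficiency goes back at least to Hansen and Richard (1987), and Černý (2020) applies it to the Li–Ng model with known parameters. We use it to control estimation error. The concentration step is proved directly, so nothing beyond textbook inequalities is quoted.

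The resulting theorem contains the original one. Under the same remaining conditions, the error index $d_n$ of Pun and Wong need only be small relative to the squared Sharpe ratio of the market. We also complete the case of bounded $p$, which their argument does not reach because its failure probability is bounded only by a term of order $1/p$.

Section 2 describes the model and states the stability inequality. Section 3 presents the LPO portfolio and its oracle properties, and Section 4 concludes. Appendix A compares the two proofs and identifies the borrowed ingredients. Appendix B contains the proofs, and Appendix C supplies the additional step for bounded $p$.

## 2. The Multiperiod Mean-Variance Model and Its Stability

An investor with initial wealth $x_0$ and target $z$ trades at fixed dates $0=t_0<\dots<t_N=T$. Let $\Delta_j=t_{j+1}-t_j$, and let $r_f$ be the risk-free rate. The excess return vectors $P_0,\dots,P_{N-1}\in\mathbb R^p$ are independent, with mean $\Delta_j\beta$ and covariance matrix $\Delta_j\Sigma$. Here $\beta\neq0$, and $\Sigma=(\sigma_{ik})$ is positive definite. If $u(t_j)$ lists the amounts held in the risky assets, the wealth satisfies
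$$
X(t_{j+1})=(1+r_f\Delta_j)X(t_j)+u(t_j)'P_j,\qquad X(0)=x_0. \tag{1}
$$
We write
$$
\eta=\Sigma^{-1}\beta,\qquad \Theta_p=\beta'\eta=\eta'\Sigma\eta,\qquad \rho_j=\prod_{k=j}^{N-1}(1+r_f\Delta_k),\qquad \kappa=z-\rho_0x_0,
$$
with $\rho_N=1$. Thus $\Theta_p$ is the squared Sharpe ratio of the market, and $\kappa$ is the desired gain over the bank deposit.

For a vector $v\in\mathbb R^p$ and a number $\theta>0$, consider the strategy
$$
u(t_j)=\frac{\gamma-\rho_jX(t_j)}{\rho_{j+1}}\,\frac{v}{1+\Delta_j\theta},\qquad
\gamma=\rho_0x_0+\frac{\kappa}{g(\theta)},\qquad
g(\theta)=1-\prod_{j=0}^{N-1}\frac1{1+\Delta_j\theta}, \tag{2}
$$
and denote its terminal wealth by $X^{v,\theta}$. The inputs $(\eta,\Theta_p)$ give the optimal strategy of Li and Ng (2000). We call $X^*=X^{\eta,\Theta_p}$ the oracle wealth.

Estimated inputs $(\hat\eta,\hat\beta'\hat\eta)$ give the strategies (5)–(6) of Pun and Wong (2019). In particular, for $N=1$, (2) is the static portfolio $\kappa v/(T\theta)$, so the static case needs no separate treatment.

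The next proposition, in which $\|Y\|=(\mathbb EY^2)^{1/2}$, describes the effect of inaccurate inputs.

**Proposition 2.1.** *The oracle wealth satisfies $\mathbb EX^*=z$ and $\|X^*-\rho_0x_0\|^2=\kappa^2/g(\Theta_p)$. If $0\le\alpha\le1/3$ and*
$$
(v-\eta)'\Sigma(v-\eta)\le\alpha^2\Theta_p,\qquad|\theta-\Theta_p|\le\alpha\Theta_p, \tag{3}
$$
*then*
$$
\|X^{v,\theta}-X^*\|\le6\alpha\,\|X^*-\rho_0x_0\|.
$$

The factor 6 does not depend on the market, the horizon or the trading dates. The only task left to the estimator is to satisfy (3) with a small $\alpha$.

## 3. The constrained $\ell_1$ minimization portfolio

The historical returns are $r^{(l)}=\mu\,\delta t+\sqrt{\delta t}\,\Psi^{(l)}$ for $l=1,\dots,n$, where $\mu=\beta+r_f\mathbf 1_p$ and the sampling interval $\delta t$ is fixed. The $\Psi^{(l)}$ are independent copies of a centered vector $\Psi$ with covariance matrix $\Sigma$, and they are independent of the future returns. We write $\mathbb E_D$ and $\operatorname{Var}_D$ for moments conditional on these data. The dimension, the parameters $(\beta,\Sigma)$ and the return distributions may vary with $n$.

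With $\bar r$ denoting the sample mean, set
$$
\hat\beta_n=\frac{\bar r}{\delta t}-r_f\mathbf 1_p,\qquad
\hat\Sigma_n=\frac1{n\,\delta t}\sum_{l=1}^n(r^{(l)}-\bar r)(r^{(l)}-\bar r)'.
$$
The LPO estimator is any measurable choice of
$$
\tilde\eta\in\arg\min\big\{|v|_1:\ |\hat\Sigma_nv-\hat\beta_n|_\infty\le\lambda_n\big\}, \tag{4}
$$
where $|\cdot|_\infty$ is the largest absolute entry of a vector or matrix. The LPO portfolio is (2) with inputs $(\tilde\eta,\hat\beta_n'\tilde\eta)$, and $\tilde X$ is its terminal wealth. If (4) is infeasible or $\hat\beta_n'\tilde\eta\le0$, the portfolio may be defined arbitrarily. This event has vanishing probability under the hypotheses below.

### 3.1. Oracle properties

Let $\bar\Psi=\eta'\Psi/\sqrt{\Theta_p}$, which has mean zero and variance one. We use the conditions of Pun and Wong (2019), in which all constants are positive and independent of $n$. In the two tail conditions, $U$ ranges over $\bar\Psi$ and the variables $\Psi_i/\sqrt{\sigma_{ii}}$, $1\le i\le p$.

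- **(M1)** (*Sub-Gaussian tails*) $\mathbb E\exp(c_1U^2)\le K_1$.
- **(M2)** (*Polynomial tails*) $p\le c_1n^{c_2}$ and $\mathbb E|U|^{4c_2+4+\epsilon}\le K_1$.
- **(C1)** $\log p\le n$, $\max_i\sigma_{ii}\le M$ and $\Theta_p\ge K$.

Financially, (C1) caps the individual volatilities and keeps the reward for bearing risk from vanishing. Sparsity enters through the index
$$
d_n=(\lambda_n+b_n)|\eta|_1+a_n|\eta|_1^2,\qquad a_n=|\hat\Sigma_n-\Sigma|_\infty,\qquad b_n=|\hat\beta_n-\beta|_\infty .
$$

**Theorem 3.1.** *Assume (C1) and either (M1) or (M2). Let $\lambda_n=C\sqrt{\Theta_p\log p/n}$ for a sufficiently large constant $C$. Suppose that $n\to\infty$, $\log p/n\to0$ and*
$$
d_n/\Theta_p=o_P(1). \tag{5}
$$
*Then, for every fixed $N\ge1$, with probability tending to one,*
$$
\mathbb E_D(\tilde X-X^*)^2\le216\,\kappa^2\Big(1+\frac1{TK}\Big)\frac{d_n}{\Theta_p}. \tag{6}
$$
*Moreover,*
$$
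\mathbb E_D(\tilde X-X^*)^2\xrightarrow{\mathbb P}0,\qquad
\mathbb E_D\tilde X\xrightarrow{\mathbb P}z,\qquad
\operatorname{Var}_D\tilde X-\operatorname{Var}X^*\xrightarrow{\mathbb P}0. \tag{7}
$$

Theorem 4.1 of Pun and Wong (2019) assumes $d_n=o_P(1)$, which implies (5) because $\Theta_p\ge K$. Its first part is (7) for $N=1$, and its second part is (7) for general $N$.

Condition (5) is strictly weaker than theirs. For example, take Gaussian returns with $p=n$ and $\Sigma=I$. Let $\beta$ have $s=\lfloor n^{2/5}\rfloor$ entries equal to one and the rest zero. The usual bounds $a_n,b_n=O_P(\sqrt{\log n/n})$ give $d_n/\Theta_p=O_P(s\sqrt{\log n/n})=o_P(1)$, whereas $d_n\ge\lambda_ns\to\infty$. Cai and Liu (2011, Theorem 2) use a related normalization by signal strength in classification.

## 4. Conclusions

With independent returns, small relative errors in the two inputs of the Li–Ng strategy are magnified at most sixfold in its terminal excess gain. Under the conditions of Theorem 3.1, the linear program makes both input errors small, and the oracle properties follow. Proposition 2.1 makes no reference to the linear program, so it applies equally to any other estimator that satisfies (3).

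## References

Cai, T.T., W. Liu. 2011. A Direct Estimation Approach to Sparse Linear Discriminant Analysis. *Journal of the American Statistical Association*. **106** 1566–1577.

Cai, T.T., W. Liu, X. Luo. 2011. A Constrained $\ell_1$ Minimization Approach to Sparse Precision Matrix Estimation. *Journal of the American Statistical Association*. **106** 594–607.

Candès, E., T. Tao. 2007. The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$. *The Annals of Statistics*. **35** 2313–2351.

Černý, A. 2020. The Hansen Ratio in Mean–Variance Portfolio Theory. arXiv:2007.15980.

Chen, X., M. Xu, W.B. Wu. 2016. Regularized Estimation of Linear Functionals of Precision Matrices for High-Dimensional Time Series. *IEEE Transactions on Signal Processing*. **64**. arXiv:1506.03832.

Chiu, M.C., C.S. Pun, H.Y. Wong. 2017. Big Data Challenges of High-Dimensional Continuous-Time Mean-Variance Portfolio Selection and a Remedy. *Risk Analysis*. **37** 1532–1549.

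Deng, Y., J. Gao, W. Wang. 2026. On Reference-Regulated Multiperiod Mean-Variance Portfolio Optimization in High Dimensions. arXiv:2606.13697.

Hansen, L.P., S.F. Richard. 1987. The Role of Conditioning Information in Deducing Testable Restrictions Implied by Dynamic Asset Pricing Models. *Econometrica*. **55** 587–613.

Li, D., W.L. Ng. 2000. Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation. *Mathematical Finance*. **10** 387–406.

Pun, C.S., H.Y. Wong. 2019. A Linear Programming Model for Selection of Sparse High-Dimensional Multiperiod Portfolios. *European Journal of Operational Research*. **273** 754–771.

## Appendix A. Connections with the original proof

Pun and Wong (2019) derive six formulas, (B.1)–(B.6), for the estimated wealths and their moments. They then prove the three static limits and treat the three dynamic limits through four remainder terms $I_1,\dots,I_4$. The proof below uses one wealth identity and one stability inequality. It never computes the mean or variance of an estimated portfolio, because both are controlled by the $L^2$ distance to the oracle.

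Several ingredients are inherited. The wealth identity (8) is a rearrangement of their (B.2), and the equality in (10) corresponds to their calculation of $I_2$. Here that equality follows from orthogonality, and convexity turns it into a relative error bound. The $\ell_1$–$\ell_\infty$ estimate in the proof of Theorem 3.1 is the usual Dantzig selector argument, which they also use.

For $p\to\infty$, Lemma B.1 is essentially the one-sample form of Lemma 2 of Cai and Liu (2011). We prove it by the standard truncation and exponential moment method, used for example by Cai et al. (2011), treating both tail conditions at once.

The original computations do give one thing that ours do not. They bound the errors in the mean and variance by $O_P(d_n)$, whereas (6) yields $O_P(\sqrt{d_n/\Theta_p})$. No rate is part of the statement of their Theorem 4.1.

## Appendix B. Proofs of the proposition and the theorem

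**Proof of Proposition 2.1.** Put
$$
H_j=\frac{v'P_j}{1+\Delta_j\theta},\qquad W=\prod_{j=0}^{N-1}(1-H_j),
$$
and let $H_j^*$ and $W^*$ be their values at $(\eta,\Theta_p)$. By (1) and (2), the shortfall $\gamma-\rho_jX(t_j)$ starts at $\kappa/g(\theta)$ and is multiplied by $1-H_j$ in period $j$. Hence
$$
X^{v,\theta}-\rho_0x_0=\kappa\,\frac{1-W}{g(\theta)}. \tag{8}
$$

Say that $Y$ has *relative error* $s$ if $\|Y-Y^*\|\le s\|Y^*\|$, where $Y^*$ is its oracle counterpart. If $Y$ has relative error $s$ and a positive number $c$ has relative error $\alpha\le1/3$, then $Y/c$ has relative error $\frac32(s+\alpha)$. Indeed,
$$
\Big\|\frac Yc-\frac{Y^*}{c^*}\Big\|=\frac{\|(Y-Y^*)+(1-c/c^*)Y^*\|}{c}\le\frac{s+\alpha}{1-\alpha}\Big\|\frac{Y^*}{c^*}\Big\|. \tag{9}
$$
We follow the relative error through (8).

*1. One period.* For every $h\in\mathbb R^p$, the Cauchy–Schwarz inequality gives
$$
\|h'P_j\|^2=\Delta_jh'\Sigma h+\Delta_j^2(h'\Sigma\eta)^2\le\Delta_j(1+\Delta_j\Theta_p)\,h'\Sigma h,
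$$
with equality for $h=\eta$. Taking $h=v-\eta$ and using (3), we see that $v'P_j$ has relative error $\alpha$. So does $1+\Delta_j\theta$. By (9), $H_j$ has relative error $3\alpha$.

*2. Compounding.* Because $\mathbb E[P_jP_j']\eta=(1+\Delta_j\Theta_p)\,\mathbb EP_j$, we have $\mathbb E[P_j(1-H_j^*)]=0$. Thus $1-H_j^*$ is orthogonal to both $H_j$ and $H_j^*$, and
$$
\mathbb E[(1-H_j)(1-H_j^*)]=\|1-H_j^*\|^2=\mathbb E(1-H_j^*)=\frac1{1+\Delta_j\Theta_p}=:q_j .
$$
Pythagoras' theorem gives $\|H_j^*\|^2=1-q_j$ and, with Step 1,
$$
\|1-H_j\|^2=q_j+\|H_j-H_j^*\|^2\le q_j+9\alpha^2(1-q_j).
$$

Let $q=\prod_jq_j=1-g(\Theta_p)$. By independence, $\mathbb E[WW^*]=\|W^*\|^2=\mathbb EW^*=q$. It follows that $\mathbb E(1-W^*)=\|1-W^*\|^2=1-q$, which with (8) proves the two claims about $X^*$. It also follows that
$$
\|W-W^*\|^2=\|W\|^2-q\le\prod_j\big[q_j+9\alpha^2(1-q_j)\big]-q\le9\alpha^2(1-q). \tag{10}
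$$
For the last step, the polynomial $x\mapsto\prod_j[q_j+x(1-q_j)]$ has nonnegative coefficients and is therefore convex on $[0,1]$. It equals $q$ at $0$ and $1$ at $1$, and $9\alpha^2\le1$. By (10), $1-W$ has relative error $3\alpha$.

*3. Normalization.* The function $1-g(\theta)=\exp\{-\sum_j\log(1+\Delta_j\theta)\}$ is convex and decreasing on $[0,\infty)$. So $g$ is concave and increasing with $g(0)=0$, and
$$
(1-\alpha)g(\Theta_p)\le g\big((1-\alpha)\Theta_p\big)\le g(\theta)\le g\big((1+\alpha)\Theta_p\big)\le(1+\alpha)g(\Theta_p).
$$
Thus $g(\theta)$ has relative error $\alpha$. By (9), the gain (8) has relative error $\frac32(3\alpha+\alpha)=6\alpha$. □

The theorem needs one probabilistic fact about the linear program.

**Lemma B.1.** *Under the hypotheses of Theorem 3.1, with probability tending to one, (4) has a feasible point $v$ with $|v|_1\le2|\eta|_1$.*

**Proof of Lemma B.1.** We take $p\to\infty$ here and show that $\eta$ itself is feasible. Appendix C removes this restriction.

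Let $\mathbb E_n$ denote the sample average, and put $\tau=\sqrt{\log p/n}\to0$. Because $\beta=\sqrt{\Theta_p}\,\mathbb E[\Psi\bar\Psi]$, the definitions of $\hat\Sigma_n$ and $\hat\beta_n$ give
$$
\zeta:=\hat\Sigma_n\eta-\hat\beta_n=\sqrt{\Theta_p}\,\Big\{(\mathbb E_n-\mathbb E)[\Psi\bar\Psi]-\big(\mathbb E_n\bar\Psi+(\Theta_p\,\delta t)^{-1/2}\big)\,\mathbb E_n\Psi\Big\}. \tag{11}
$$

Let $Y$ be any of the $4p$ variables $\pm\Psi_i$, $\pm\Psi_i\bar\Psi$. By $2|xy|\le x^2+y^2$ and the Cauchy–Schwarz inequality, the following moments are uniformly bounded:

- under (M1), $\mathbb E\exp(c_1|Y|/\sqrt M)$;
- under (M2), $\mathbb E|Y|^m$, where $m=2c_2+2+\epsilon/2$.

Set $Z=Y$ under (M1) and $Z=\min(Y,1/\tau)$ under (M2). In the latter case, Markov's inequality shows that truncation changes any of the $4np$ observed values with probability at most
$$
O(np\,\tau^m)=O\big(n^{-\epsilon/4}(\log n)^{m/2}\big)=o(1).
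$$

In both cases $Z\le Y$ and, for large $n$, $\mathbb E[Z^2e^{\tau\max(Z,0)}]\le B$, where $B$ depends only on the constants in the conditions. Taylor's inequality $e^x\le1+x+x^2e^{\max(x,0)}$ gives $\mathbb Ee^{\tau Z}\le\exp(\tau\,\mathbb EY+B\tau^2)$. By independence and Markov's inequality,
$$
\mathbb P\big(\mathbb E_nZ-\mathbb EY>(B+2)\tau\big)\le e^{-2n\tau^2}=p^{-2}.
$$

Hence, outside an event of probability $4/p+o(1)$, all $4p$ variables satisfy $(\mathbb E_n-\mathbb E)Y\le(B+2)\tau$. Also, $\mathbb P(|\mathbb E_n\bar\Psi|>1)\le1/n$. By (11), $|\zeta|_\infty\le\lambda_n$ with probability tending to one whenever $C\ge(B+2)\big(2+(K\,\delta t)^{-1/2}\big)$. □

**Proof of Theorem 3.1.** Set $\alpha=\sqrt{6d_n/\Theta_p}$. By (5) and Lemma B.1, with probability tending to one, $\alpha\le1/3$ and $\tilde\eta$ exists with $|\tilde\eta|_1\le2|\eta|_1$. We work on this event and put $h=\tilde\eta-\eta$. From
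$$
\Sigma h=(\Sigma-\hat\Sigma_n)\tilde\eta+(\hat\Sigma_n\tilde\eta-\hat\beta_n)+(\hat\beta_n-\beta)
$$
we get $|\Sigma h|_\infty\le2a_n|\eta|_1+\lambda_n+b_n\le2d_n/|\eta|_1$. Since $|h|_1\le3|\eta|_1$,
$$
h'\Sigma h\le6d_n=\alpha^2\Theta_p,\qquad
|\hat\beta_n'\tilde\eta-\Theta_p|=|(\hat\beta_n-\beta)'\tilde\eta+\eta'\Sigma h|\le4d_n\le\alpha\Theta_p .
$$
This is (3), and in particular $\hat\beta_n'\tilde\eta>0$.

The future returns are independent of the data, so Proposition 2.1 applies conditionally on the data. Because $\prod_j(1+\Delta_j\Theta_p)\ge1+TK$, we have $1/g(\Theta_p)\le1+1/(TK)$. This proves (6) and the first limit in (7).

Finally, the means of two random variables differ by at most their $L^2$ distance, and so do their standard deviations. Since $\mathbb EX^*=z$ and $\operatorname{Var}X^*\le\kappa^2/g(\Theta_p)$ is bounded, the other two limits follow. □

## Appendix C. Markets with a bounded number of assets

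When $p$ stays bounded, $\eta$ need not be feasible with probability tending to one, so Lemma B.1 needs another point. If the market does not change with $n$, one can take $\hat\Sigma_n^{-1}\hat\beta_n$, which has zero residual and converges to $\eta$ in probability. We give the argument that also allows the parameters to vary.

The entries of $\Sigma$ are bounded by $M$. Hence every subsequence has a further subsequence along which either $p\to\infty$, or $p$ is constant and $\Sigma$ converges to a possibly singular matrix $S$. It suffices to prove the lemma in the second case. Under either tail condition, $\bar\Psi$ and the $\Psi_i/\sqrt{\sigma_{ii}}$ have uniformly bounded moments of some order greater than four.

If $p=1$, Chebyshev's inequality gives $\hat\Sigma_n/\Sigma\to1$ in probability. The ratio $\hat\beta_n/\beta$ has mean one and variance $1/(n\Theta_p\,\delta t)\to0$. So the feasible point $\hat\beta_n/\hat\Sigma_n$ equals $\eta\,(1+o_P(1))$.

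If $p\ge2$, then $\lambda_n$ is a positive constant times $\sqrt{\Theta_p/n}$, and $\hat\Sigma_n\to S$ in probability. For each fixed $w\in\mathbb R^p$, Chebyshev's inequality applied to (11) gives
$$
w'\zeta=O_P\big(\lambda_n\|w'\Psi\|_{L^4}\big).
$$
In particular, $\zeta=O_P(\lambda_n)$. If $Sw=0$, then $\mathbb E(w'\Psi)^2=w'\Sigma w\to0$, and the bounded higher moment implies $\|w'\Psi\|_{L^4}\to0$ by Hölder's inequality.

Let $S^+$ be the Moore–Penrose inverse of $S$. Since $I-SS^+$ is the orthogonal projection onto $\ker S$, we obtain $(I-SS^+)\zeta=o_P(\lambda_n)$. The point $v=\eta-S^+\zeta$ therefore satisfies
$$
\hat\Sigma_nv-\hat\beta_n=(I-SS^+)\zeta+(S-\hat\Sigma_n)S^+\zeta=o_P(\lambda_n).
$$
Moreover, $|v-\eta|_1=O_P(\sqrt{\Theta_p/n})=o_P(|\eta|_1)$, because $\Theta_p=\eta'\Sigma\eta\le M|\eta|_1^2$. With probability tending to one, $v$ is thus feasible and $|v|_1\le2|\eta|_1$. This completes the proof of Lemma B.1. □
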